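\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb}
\title{Small unsatisfiable CNF-formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{obse}[theo]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{$(k,s)$-CNF} each clause has $k$ distinct variables, and no variable lies in more than $s$ clauses. The least $s$ that admits an unsatisfiable formula is known to be $(1+o(1))\frac{2^{k+1}}{ek}$, but the formulas showing this have $2^{(1+\Omega(1))k}$ clauses and variables. For every fixed $\varepsilon>0$ and all large $k$ we construct an unsatisfiable $(k,(1+\varepsilon)\frac{2^{k+1}}{ek})$-CNF with $O_\varepsilon(2^k)$ clauses and $O_\varepsilon(k^2)$ variables. Both orders of magnitude are optimal, and the implied constants must tend to infinity as $\varepsilon\to0$.
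\end{abstract}

\section{A bound on both occurrences and size}

\begin{theo}\label{theo:main}
There is a constant $c$ such that for all sufficiently large $k$ and all $\varepsilon$ with $c\frac{\log k}{k}\le\varepsilon\le\frac12$ there is an unsatisfiable $(k,(1+\varepsilon)\frac{2^{k+1}}{ek})$-CNF with at most $A\cdot2^k$ clauses and at most $A\cdot k^2$ variables, where $A=(1/\varepsilon)^{c/\sqrt{\varepsilon}}$.
\end{theo}

Here $\log$ is the binary logarithm. Kratochv\'{i}l, Savick\'y and Tuza \cite{KST} proved that all $(k,\frac{2^k}{ek})$-CNFs are satisfiable, and Gebauer \cite{G} found unsatisfiable $(k,4\cdot\frac{2^k}{k})$-CNFs. Gebauer, Szab\'o and Tardos \cite{GST} closed the gap asymptotically: all $(k,\lfloor\frac{2^{k+1}}{e(k+1)}\rfloor)$-CNFs are satisfiable, while some $(k,(1+O(k^{-1/2}))\frac{2^{k+1}}{ek})$-CNFs are not. Harris \cite{H} improved the lower order terms of the first of these bounds.

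The constant $2/e$ in Theorem \ref{theo:main} is therefore best possible. Moreover, an unsatisfiable $(k,s)$-CNF has at least $2^k$ clauses and hence at least $k2^k/s$ variables. So for fixed $\varepsilon$ both size bounds are tight up to a constant factor. At the other end of the range, the theorem gives the relative error $O(\frac{\log k}{k})$ in place of $O(k^{-1/2})$, with $2^{k+O(\sqrt{k\log k})}$ clauses and $2^{O(\sqrt{k\log k})}$ variables.

The formulas of \cite{G,GST} are necessarily much larger. They have one clause for each leaf of a binary tree in which all leaves have depth at least $k$ and each vertex has at most $s=b2^k/k$ leaf descendants within distance $k$. In the identity $\sum_{\text{leaves}}2^{-\text{depth}}=1$ each level then contributes at most $b/k$. This forces at least $2^{k+k/(2b)-2}$ clauses and at least half as many variables. Hoory and Szeider \cite{HS} have small formulas with more occurrences. Their first construction has $O(2^k\log k)$ clauses and $O(2^k\log^2k/k)$ occurrences per variable, and their second lowers the occurrences to $O(2^k\log k/k)$. For $k=3,4$ the minimum size is studied in \cite{ZPS}.

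Two further results complement Theorem \ref{theo:main}. The first is also a step in its proof.

\begin{theo}\label{theo:few}
For all $k\ge1$ and $0<\varepsilon\le\frac12$ there is an unsatisfiable $(k,144\lceil\ln\frac2\varepsilon\rceil\cdot\frac{2^k}{k})$-CNF with at most $(1+\varepsilon)2^k$ clauses and at most $k^2$ variables.
\end{theo}

\begin{theo}\label{theo:lower}
If $2^{3-k}\le\varepsilon\le\frac1{24}$ then every unsatisfiable $(k,(1+\varepsilon)\frac{2^{k+1}}{ek})$-CNF has more than $\frac1{24}\ln\frac1{24\varepsilon}\cdot2^k$ clauses.
\end{theo}

By Theorems \ref{theo:main} and \ref{theo:lower}, unsatisfiable $(k,(1+o(1))\frac{2^{k+1}}{ek})$-CNFs with at most $m(k)$ clauses exist for all large $k$ if and only if $m(k)/2^k\to\infty$.

We borrow several ideas. Lengthening short clauses by a product with another formula, and padding with complete formulas, are operations from \cite{HS}. The wrapped butterfly with a random out-edge at each vertex, and the fact that walks in it merge, were used by Benjamini, Schramm and Wilson \cite{BSW} to build Boolean functions that can be evaluated while reading each bit with small probability. Our recursion (\ref{eq:rec}) plays the role of the differential equation in \cite{GST}. The proof of Theorem \ref{theo:lower} combines the biased assignment of \cite{GST} with the induction behind the Lopsided Local Lemma \cite{ES}.

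\medskip\noindent
\emph{Proof of Theorem \ref{theo:main}:}
We allow clauses of different lengths and regard a formula as a multiset of nonempty clauses. Repeated clauses can be deleted at the end. The \emph{weight} of a clause $C$ is $2^{-|C|}$. The \emph{mass} of a formula is the total weight of its clauses, and the \emph{load} of a variable is the total weight of the clauses in which it occurs. The main work goes into the following statement.

\begin{lemm}\label{lemm:key}
Let $k$ be sufficiently large and $10^4\frac{\log k}{k}\le\varepsilon\le\frac12$. Then there is an unsatisfiable formula with clause lengths at most $k$, loads at most $(1+\varepsilon)\frac{2}{ek}$, mass at most $M$ and at most $Mk^2$ variables, where $M=(1/\varepsilon)^{O(1/\sqrt\varepsilon)}$.
\end{lemm}

To deduce the theorem we pad the short clauses, sharing the padding variables.

\begin{obse}\label{obse:pad}
Suppose that an unsatisfiable formula on $n$ variables has clause lengths at most $k$, loads at most $\lambda$ and mass at most $M$. Then there is an unsatisfiable $(k,\lambda2^k)$-CNF with at most $M2^k$ clauses and at most $n+k(2M/\lambda+1)$ variables.
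\end{obse}

Indeed, every clause has weight at most $\lambda$. Start with one group per clause, and merge two groups as long as both have mass at most $\lambda/2$. This leaves at most $2M/\lambda+1$ groups, each of mass at most $\lambda$. Give each group $k$ new variables, and replace every clause $C$ by its $2^{k-|C|}$ extensions to the first $k-|C|$ variables of its group. Unsatisfiability, the mass and the old loads are preserved, and the new variables have load at most $\lambda$. All clauses now have weight $2^{-k}$, which proves the observation.

Applied to the formula of Lemma \ref{lemm:key}, Observation \ref{obse:pad} gives at most $M2^k$ clauses and $O(Mk^2)$ variables, as required. $\Box$

\medskip
The proof of Lemma \ref{lemm:key} takes several steps, for which we fix some terminology. A \emph{search} for a formula $K$ is a decision tree on the variables of $K$, reading no variable twice, whose leaves are marked \emph{success} or \emph{failure}. We require that every assignment leading to success violates $K$. Probabilities refer to a uniformly random assignment. A \emph{trap} is a formula $K$ together with a list $T_1,\dots,T_g$ of searches for $K$. Its \emph{overlap} is the maximum of $\sum_{i}\Pr[T_i\text{ reads }x]$ over all variables $x$.

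Traps reduce the loads of a given formula, at the price of longer clauses.

\begin{lemm}\label{lemm:extend}
Let $F$ be a formula of mass at most $M$ with clause lengths at least $r$. Let $(K;T_1,\dots,T_g)$ be a trap on new variables, with overlap at most $B$, in which each search fails with probability at most $\sigma$. Then there is a formula $F'$ such that
\begin{itemize}
\item[(a)] every assignment satisfying $F'\wedge K$ satisfies $F$;
\item[(b)] every clause of $F'$ consists of a clause of $F$ and one literal for each variable read along a branch of some $T_i$;
\item[(c)] $F'$ has mass at most $\sigma M$, and the load in $F'$ of a variable of $F$ is at most $\sigma$ times its load in $F$;
\item[(d)] the variables of $K$ have load at most $B(M/g+2^{-r})$ in $F'$.
\end{itemize}
\end{lemm}
\emph{Proof:}
Distribute the clauses of $F$ among $g$ groups $F_1,\dots,F_g$, always adding the next clause to a group of least mass. Each $F_i$ then has mass at most $M/g+2^{-r}$. For each failure leaf of $T_i$ take the clause that is violated exactly by the assignments reaching this leaf, and let $R_i$ consist of these clauses. Put
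\[
F'=\{C\vee C' : 1\le i\le g,\ C\in F_i,\ C'\in R_i\}.
\]
An assignment satisfying $K$ makes $T_i$ fail, so it violates some $C'\in R_i$. If it also satisfies $F'$, it must satisfy every $C\in F_i$. This gives (a), and (b) is clear. Weights multiply, and the mass of $R_i$ is the failure probability of $T_i$, which gives (c). Finally, the load of $x$ in $R_i$ is at most $\Pr[T_i\text{ reads }x]$. Multiplying by the mass of $F_i$ and summing over $i$ gives (d). $\Box$

\medskip
Our basic trap lives on a wrapped butterfly. Let $\ell\ge h\ge1$, $H=2^h$ and $U=\mathbb{F}_2^h$. Let $\be_1,\be_2,\dots$ be the unit vectors of $U$, repeated with period $h$. We take variables $x_{t,u}$ for $1\le t\le\ell$ and $u\in U$. Given an assignment, the \emph{lap} from $u_0\in U$ is the sequence $u_0,\dots,u_\ell$ defined by
\[
u_t=u_{t-1}+x_{t,u_{t-1}}\be_t .
\]
It is \emph{closed} if $u_\ell=u_0$. The formula $K_{h,\ell}$ forbids closed laps. For every start $u_0\in U$ and every $b\in\{0,1\}^\ell$ with $\sum_t b_t\be_t=0$ it has the clause of length $\ell$ that is violated exactly when the lap from $u_0$ reads the values $b_1,\dots,b_\ell$.

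For $u\in U$, the search $T_u$ follows the lap from $u$ and then the lap from the endpoint of this first lap. It succeeds if the second lap is closed. It reads between $\ell$ and $2\ell$ variables.

\begin{lemm}\label{lemm:butterfly}
In $K_{h,\ell}$ the clauses with a given start have mass $1/H$, the total mass is $1$, and all loads equal $1/H$. The $H$ searches $T_u$ have overlap at most $2$, and each fails with probability at most $\exp(-\frac{\ell-h}{2H})$.
\end{lemm}
\emph{Proof:}
There are $2^{\ell-h}$ admissible words $b$. For each of them, exactly one start yields a clause containing a given variable. This proves the claims on masses and loads.

By translation symmetry, $\Pr[T_u\text{ reads }x_{t,v}]$ depends only on $t$ and $u+v$. So its sum over $u$ equals its sum over $v$. The latter is at most $2$, because a lap reads one variable for each $t$.

Now condition on the first lap $u_0,\dots,u_\ell$, and let $v_0,\dots,v_\ell$ be the second, so that $v_0=u_\ell$. If the laps meet, meaning that $v_t=u_t$ for some $t$, then they agree from there on. In that case $v_\ell=u_\ell=v_0$ and the search succeeds.

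As long as $v_{t-1}\ne u_{t-1}$, the variable $x_{t,v_{t-1}}$ has not been read before. Hence $u_t+v_t$ arises from $u_{t-1}+v_{t-1}$ by replacing the coordinate in direction $\be_t$ with a fair bit $\xi_t$ independent of the past. Once the laps have met, let the remaining $\xi_t$ be auxiliary independent fair bits. If $\xi_1,\dots,\xi_\ell$ contains $h$ consecutive zeros then the laps meet.

Let $\pi_t$ be the probability that $\xi_1,\dots,\xi_t$ contains no such run. For $t>h$, the first run is completed at time $t$ exactly if the first $t-h-1$ bits contain no run and are followed by $1,0,\dots,0$. Therefore
\[
\pi_{t-1}-\pi_t=\frac{\pi_{t-h-1}}{2H}\ge\frac{\pi_{t-1}}{2H},
\]
and so $\pi_\ell\le(1-\frac1{2H})^{\ell-h}$. $\Box$

\medskip
We first apply butterflies with $H=2,4,8,\dots$ one after another. Each halves the bound on the loads, and the lengths they add form a geometric series.

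\medskip\noindent
\emph{Proof of Theorem \ref{theo:few}:}
Let $a=\lceil\ln\frac2\varepsilon\rceil$ and $\ell_h=3a2^h$. For every $h\ge0$ we construct an unsatisfiable formula $F_h$ with mass at most $1+\varepsilon$, loads at most $6\cdot2^{-h}$, clause lengths between $\ell_h$ and $4\ell_h$, and at most $4a4^h$ variables. Let $F_0$ be the complete formula on $\ell_0$ variables, that is, the set of all $2^{\ell_0}$ clauses of length $\ell_0$.

For $h\ge1$ apply Lemma \ref{lemm:extend} to $F_{h-1}$ and the trap on $K_{h,\ell_h}$. By Lemma \ref{lemm:butterfly} we may take $\sigma=e^{-a}\le\frac\varepsilon2\le\frac14$. The formula $F_h=F'_{h-1}\wedge K_{h,\ell_h}$ is unsatisfiable and has mass at most $\sigma(1+\varepsilon)+1\le1+\varepsilon$. The old variables have load at most $\sigma\cdot6\cdot2^{1-h}\le3\cdot2^{-h}$. As $\ell_{h-1}\ge h$, the new ones have load at most
\[
2^{-h}+2\left(\tfrac32\cdot2^{-h}+2^{-\ell_{h-1}}\right)\le6\cdot2^{-h}.
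\]
The clause lengths lie between $\ell_h$ and $4\ell_{h-1}+2\ell_h=4\ell_h$, and there are at most $4a4^{h-1}+3a4^h=4a4^h$ variables. This completes the induction.

If $k<12a$ then the complete formula on $k$ variables proves the theorem. Otherwise take the largest $h$ with $4\ell_h=12a2^h\le k$. The loads of $F_h$ are at most $\lambda=144a/k$. Observation \ref{obse:pad} gives the required formula, on at most $\frac{k^2}{36a}+\frac{k^2}{48a}+k\le k^2$ variables. $\Box$

\medskip
From now until the end of the proof of Lemma \ref{lemm:key}, let $k$ and $\varepsilon$ be as in that lemma, and put
\[
\eta=\varepsilon/1000,\qquad r=\lceil8\log k\rceil .
\]
Thus $10\frac{\log k}{k}\le\eta\le\frac1{2000}$ and $r\le\lfloor\eta k\rfloor$.

To reach the constant $2/e$ we need traps with loads close to $2\gamma$ whose searches succeed at rate $\gamma$ per variable read. The searches $T_u$ lose a factor $2$ by running two laps. We repair this by making the second lap depend on a biased coin.

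\begin{lemm}\label{lemm:probe}
Let $\frac1{4k}\le\gamma\le\frac{3\ln(1/\eta)}{k}$. Then there is a trap with at least $\eta^5k$ searches and overlap at most $2$ such that
\begin{itemize}
\item its formula has mass at most $1$, at most $k^2$ variables, loads at most $2\gamma(1+9\eta)$ and clause lengths between $r$ and $\eta k$;
\item for each search, the number $D$ of variables read and the success probability $p$ satisfy $\eta^5k\le D\le\eta k$ and $\E e^{\gamma D}\le1+p$.
\end{itemize}
\end{lemm}
\emph{Proof:}
The bounds on $\eta$ give $\gamma\le\eta$ and $\gamma\le\frac1{\eta k}$. Since $k$ is large, also $\gamma r\le1$. In both cases below we choose the number $H\ge1$ of searches so that $\gamma H\le\eta$. Let $\theta$ be the least multiple of $2^{-r}$ with $\theta\ge2\gamma H(1+8\eta)$. As $2^{-r}\le2\gamma\eta$, we have
\[
\theta\le2\gamma H(1+9\eta)\le3\eta .
\]
A \emph{coin} is a sequence of variables $z_1,\dots,z_r$. It shows \emph{heads} if $\sum_jz_j2^{-j}<\theta$, which has probability $\theta$. Its \emph{coin formula} has one clause of length $r$ forbidding each assignment that shows heads. We will use that $e^t\le1+t+t^2$ for $0\le t\le1$.

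\smallskip
\emph{Case 1: $\eta^5k\le1$.} Let $H=1$ and take the formula of a single coin. Its mass and its loads equal $\theta$. The search reads $z_1,z_2,\dots$ until some $z_j$ differs from the $j$th binary digit of $\theta$, or until all are read. This determines the outcome of the coin, and the search succeeds on heads. We have $1\le D\le r$ and $\Pr[D>j]\le2^{-j}$, so $\E D\le2$ and $\E D^2\le6$. Hence
\[
\E e^{\gamma D}\le1+2\gamma+6\gamma^2\le1+\theta=1+p .
\]

\emph{Case 2: $\eta^5k>1$.} Choose $H=2^h$ with $\frac\eta{2\gamma}<H\le\frac\eta\gamma$, and let $\ell=\lceil\eta H\rceil$. Then $\eta^2k/2\le H\le4\eta k$, so both $H$ and $\ell$ are at least $\eta^5k$. For large $k$ we also have
\[
\eta\ell\ge\tfrac12\eta^4k\ge\tfrac12k^{1/5}\ge r\ge h\ge1
\qquad\text{and}\qquad
2\ell+r\le3\ell\le6\eta H\le\eta k .
\]
Take $K_{h,\ell}$ and give every $v\in U$ a coin on new variables. Replace each clause $C$ with start $v$ by all clauses $C\vee C'$ with $C'$ in the coin formula of $v$. The result has $(\ell+r)H\le k^2$ variables and clauses of length $\ell+r$. By Lemma \ref{lemm:butterfly} its mass is $\theta$, and all its loads, including those of the coin variables, equal $\theta/H$.

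The search indexed by $u\in U$ follows the lap from $u$ to its endpoint $v$ and reads the whole coin of $v$. It fails at once unless the coin shows heads. On heads it follows the lap from $v$ and succeeds if this lap is closed. It reads at most two laps and exactly one coin, so the translation argument of Lemma \ref{lemm:butterfly} again bounds the overlap by $2$. Clearly $\ell\le D\le2\ell+r$.

Put $\nu=\frac{\ell-h}{2H}$, so that $(1-\eta)\frac\ell{2H}\le\nu\le\eta$. The coins are independent of the laps, and so Lemma \ref{lemm:butterfly} gives
\[
p\ge\theta(1-e^{-\nu})\ge\theta\nu(1-\nu)\ge(1+8\eta)(1-2\eta)\gamma\ell .
\]
On the other hand $\E D\le\ell+r+\theta\ell\le(1+4\eta)\ell$ and $\gamma D\le6\eta\gamma H\le\eta$. Hence
\[
\E e^{\gamma D}\le1+(1+\eta)(1+4\eta)\gamma\ell\le1+p ,
\]
where the last step uses $\eta\le\frac1{20}$. $\Box$

\medskip
Next we chain these short searches into searches that read almost $k$ variables.

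\begin{lemm}\label{lemm:chain}
Let $\gamma$ be as in Lemma \ref{lemm:probe}, and let $K$ consist of $N\ge2\eta^{-5}$ variable-disjoint copies of the formula from that lemma. Then $K$ is the formula of a trap with at least $N\eta^5k$ searches and overlap at most $4\eta^{-5}$. Each of these searches reads at most $(1-\eta)k$ variables and fails with probability at most $e^{-(1-2\eta)\gamma k}$.
\end{lemm}
\emph{Proof:}
Index the copies by $\mathbb{Z}_N$. For each $j\in\mathbb{Z}_N$ and each search $T$ from Lemma \ref{lemm:probe} we define a new search, which runs $T$ on the copies $j,j+1,\dots$ in successive rounds. It stops with success after a successful round. After an unsuccessful round, it stops with failure if at least $(1-2\eta)k$ variables have been read in total.

This search reads at most $(1-\eta)k$ variables. It has at most $J=\lceil\eta^{-5}\rceil\le N$ rounds, so no copy is visited twice. A given copy can be reached from at most $J$ values of $j$, so the overlap is at most $2J\le4\eta^{-5}$.

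Consider a quantity $Y$ that starts at $1$. An unsuccessful round with $D$ reads multiplies $Y$ by $e^{\gamma D}$, and a successful round multiplies it by $0$. Conditioned on the earlier rounds, each factor has expectation at most $\E e^{\gamma D}-p\le1$. So the final value of $Y$ has expectation at most $1$. On failure this value is at least $e^{(1-2\eta)\gamma k}$, and Markov's inequality finishes the proof. $\Box$

\medskip\noindent
\emph{Proof of Lemma \ref{lemm:key}:}
Let $y_0=2\ln(1/\eta)$ and, as long as $y_i>0$, let
\begin{equation}\label{eq:rec}
y_{i+1}=1-\eta+\ln\max\{y_i,\tfrac14\}.
\end{equation}

\begin{obse}\label{obse:steps}
The sequence $(y_i)$ is decreasing and ends with a term $y_\tau\le0$, where $\tau=O(\eta^{-1/2})$.
\end{obse}

To see this, note that $y_i\le\frac14$ implies $y_{i+1}<0$. For $y_i>\frac14$ we have $y_i-y_{i+1}=\eta+\psi(y_i)$, where $\psi(y)=y-1-\ln y$. Since $\psi(y)\ge0.3$ for $y\ge2$, only $O(\log\frac1\eta)$ terms exceed $2$. On $(\frac14,2]$ we have $\psi''\ge\frac14$ and thus $\psi(y)\ge(y-1)^2/8$. So for each integer $j$ with $0\le j\le\eta^{-1/2}$, the number of terms in $(\frac14,2]$ with $j\sqrt\eta\le|y_i-1|\le(j+1)\sqrt\eta$ is at most $2+2\eta^{-1/2}/(1+j^2/8)$. Summing over $j$ proves the observation.

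Let $\delta=(1+20\eta)\frac2{ek}$ and $Q=\lceil\eta^{-12}\rceil$. For $i=0,\dots,\tau$ we construct formulas $G_i$ and $K_i$ such that
\begin{itemize}
\item[(i)] $G_i\wedge K_i$ is unsatisfiable;
\item[(ii)] the clause lengths are at most $k$ in $G_i$, and between $r$ and $\eta k$ in $K_i$;
\item[(iii)] $K_i$ has mass at most $Q^{i+1}$, at most $Q^{i+1}k^2$ variables and loads at most $\delta e^{y_i}$;
\item[(iv)] in $G_i$ the variables of $K_i$ have load at most $\eta/k$, and all other variables have load at most $\delta+\eta/k$.
\end{itemize}
Let $G_0$ have no clauses. Let $K_0$ be the formula of Theorem \ref{theo:few} with $\lfloor\eta k\rfloor$ and $\frac12$ in place of $k$ and $\varepsilon$. It has mass at most $\frac32$, at most $k^2$ variables, and loads at most
\[
\frac{288}{\lfloor\eta k\rfloor}\le\frac{576}{\eta k}\le\frac{\delta}{\eta^2}=\delta e^{y_0}.
\]

Now let $i<\tau$. We apply Lemma \ref{lemm:chain}, on new variables, with
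\[
\gamma=\frac{\max\{y_i,\frac14\}}{(1-2\eta)k}\qquad\text{and}\qquad N=Q^{i+2}.
\]
This $\gamma$ is admissible because $y_i\le y_0$. Let $K_{i+1}$ be the formula of the resulting trap. Lemma \ref{lemm:extend}, applied to $K_i$ and this trap with $\sigma=e^{-y_i}$, gives a formula $K_i'$. We put $G_{i+1}=G_i\wedge K_i'$.

Properties (i) and (ii) follow from parts (a) and (b) of Lemma \ref{lemm:extend} and from Lemma \ref{lemm:probe}. The formula $K_{i+1}$ has mass at most $N$ and at most $Nk^2$ variables. Its loads are at most
\[
2\gamma(1+9\eta)=\delta e\max\{y_i,\tfrac14\}\cdot\frac{1+9\eta}{(1-2\eta)(1+20\eta)}
\le\delta e\max\{y_i,\tfrac14\}(1-\eta)\le\delta e^{y_{i+1}},
\]
which proves (iii).

For (iv), part (c) shows that the variables of $K_i$ have load at most $\delta$ in $K_i'$, and thus at most $\delta+\eta/k$ in $G_{i+1}$. The loads of older variables do not change. By part (d) and the inequality $2^{-r}\le k^{-8}\le\eta^7/k$, the load in $G_{i+1}$ of a variable of $K_{i+1}$ is at most
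\[
4\eta^{-5}\left(\frac{Q^{i+1}}{Q^{i+2}\eta^5k}+2^{-r}\right)\le\frac{8\eta^2}{k}\le\frac\eta k .
\]
This completes the construction.

The formula $G_\tau\wedge K_\tau$ is unsatisfiable and has clause lengths at most $k$. Since $y_\tau\le0$, its loads are at most $\delta+\eta/k\le(1+\varepsilon)\frac2{ek}$. It equals $K_0'\wedge\dots\wedge K'_{\tau-1}\wedge K_\tau$, and its variables are among those of $K_0,\dots,K_\tau$. By (iii) and part (c) it has mass at most $M=2Q^{\tau+1}$ and at most $Mk^2$ variables. Observation \ref{obse:steps} gives $M=(1/\varepsilon)^{O(1/\sqrt\varepsilon)}$. $\Box$

\medskip
We finish with the lower bound.

\medskip\noindent
\emph{Proof of Theorem \ref{theo:lower}:}
Let $s=(1+\varepsilon)\frac{2^{k+1}}{ek}$ and let $F$ be a $(k,s)$-CNF with $m\le\frac1{24}\ln\frac1{24\varepsilon}\cdot2^k$ clauses. We show that $F$ is satisfiable. For a variable $x$ let $d_x$ be the number of its positive occurrences, and put $d_{\bar x}=s-d_x$. Every literal $w$ then lies in at most $d_w$ clauses. Set the variables independently, so that each literal $w$ is false with probability
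\[
\frac12\left(1+\frac{1-2d_{\bar w}/s}{k}\right).
\]
The values for $w$ and $\bar w$ add up to $1$. For a clause $C$ let $u_C=\frac2{sk}\sum_{w\in C}d_{\bar w}$, so that $0\le u_C\le2$. Then $C$ is violated with probability at most $2^{-k}e^{1-u_C}$. Say that a clause \emph{conflicts} with $C$ if it contains the negation of a literal of $C$. There are at most $u_Csk/2=u_C(1+\varepsilon)2^k/e$ such clauses.

For $0\le j\le m$ put
\[
\beta_j=24\varepsilon\exp(24j/2^k)\le1,\qquad p_j=e2^{-k}(1+\beta_j)\le\varepsilon .
\]
We identify a set of clauses with the event that all of them are satisfied. We claim that every set $S$ of $j$ clauses of $F$ has $\Pr[S]>0$, and that $\Pr[C\text{ violated}\mid S]\le p_j$ for all $C\in F\setminus S$. The case $j=m$ proves the theorem.

We use induction on $j$. The inequality $\Pr[S]>0$ follows from the induction hypothesis and the chain rule. Let $S_1$ be the set of clauses of $S$ that conflict with $C$, let $n=|S_1|$, and let $S_2=S\setminus S_1$. Making the literals of $C$ false cannot turn a violated clause of $S_2$ into a satisfied one. Hence $\Pr[S_2\mid C\text{ violated}]\le\Pr[S_2]$, or equivalently $\Pr[C\text{ violated}\mid S_2]\le\Pr[C\text{ violated}]$. By the induction hypothesis,
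\[
\Pr[S_1\mid S_2]\ge\prod_{i=1}^n(1-p_{j-i})\ge\exp\Big(-(1+\varepsilon)\sum_{i=1}^np_{j-i}\Big).
\]
Summing a geometric series gives $\sum_{i=1}^n\beta_{j-i}\le2^k\beta_j/24$, and so $\sum_{i=1}^np_{j-i}\le u_C(1+\varepsilon)+e\beta_j/24$. Therefore
\begin{align*}
\Pr[C\text{ violated}\mid S]\le\frac{\Pr[C\text{ violated}]}{\Pr[S_1\mid S_2]}
&\le e2^{-k}\exp\Big(u_C(2\varepsilon+\varepsilon^2)+\frac{(1+\varepsilon)e\beta_j}{24}\Big)\\
&\le e2^{-k}\exp(6\varepsilon+\beta_j/4).
\end{align*}
Since $6\varepsilon\le\beta_j/4$ and $e^{\beta_j/2}\le1+\beta_j$, this is at most $p_j$. $\Box$

\begin{thebibliography}{9}

\bibitem{BSW} I.~Benjamini, O.~Schramm and D.~B.~Wilson, Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read, \emph{Proc. STOC 2005}. arXiv:math/0410282.

\bibitem{ES} P.~Erd\H{o}s and J.~Spencer, Lopsided Lov\'asz Local Lemma and Latin transversals, \emph{Discrete Appl. Math.} 30 (1991), 151--154.

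\bibitem{G} H.~Gebauer, Unsatisfiable CNF-formulas, arXiv:0810.1904 (2008).

\bibitem{GST} H.~Gebauer, T.~Szab\'o and G.~Tardos, The Local Lemma is asymptotically tight for SAT, \emph{J. ACM} 63 (2016). arXiv:1006.0744.

\bibitem{H} D.~G.~Harris, Lopsidependency in the Moser--Tardos framework: beyond the Lopsided Lov\'asz Local Lemma, \emph{ACM Trans. Algorithms} 13 (2016). arXiv:1610.02420.

\bibitem{HS} S.~Hoory and S.~Szeider, Families of unsatisfiable $k$-CNF formulas with few occurrences per variable, arXiv:math/0411167 (2004).

\bibitem{KST} J.~Kratochv\'{i}l, P.~Savick\'y and Zs.~Tuza, One more occurrence of variables makes satisfiability jump from trivial to NP-complete, \emph{SIAM J. Comput.} 22 (1993), 203--210.

\bibitem{ZPS} T.~Zhang, T.~Peitl and S.~Szeider, Small unsatisfiable $k$-CNFs with bounded literal occurrence, \emph{Proc. SAT 2024}, LIPIcs 305, 31:1--31:22.

\end{thebibliography}

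\end{document}
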